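# Convergence and oscillation of an anchored two-step inertial algorithm with vanishing relaxation for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the anchored two-step inertial algorithm of Okeke, Okorie, Nwakpa and Mewomo when the ratio of its relaxation and anchoring parameters tends to a finite $\kappa>0$. This is the regime of their experiments, and it lies outside their theory. We consider consistent problems, slowly varying anchoring parameters and moderate constant inertia, and we break ties by choosing one most violated output. The iterates cannot converge to a solution unless the projection of the anchor onto the input set is already one. Whether they converge at all depends on the joint condition number $K$ of the operators. In dimension at least three, for operators of rank at least two, they converge for all data and all $\kappa$ if and only if $K\le1+\sqrt2$ with one output set, and if and only if $K=1$ with two or more. In the second case, for any $K>1$ and any $\kappa$, two half-spaces suffice to make every orbit oscillate forever.

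**MSC:** 47H09, 47J25, 65K10, 90C25

**Keywords:** Split feasibility problem; Multiple output sets; Two-step inertia; Self-adaptive step; Non-convergence

## 1. Introduction

Consider real Hilbert spaces $H,H_1,\dots,H_N$, nonzero bounded linear operators $T_i:H\to H_i$, and nonempty closed convex sets $C\subset H$ and $Q_i\subset H_i$. The split feasibility problem with multiple output sets [2] asks for a point of

$$\Gamma:=C\cap\bigcap_{i=1}^N T_i^{-1}(Q_i).\tag{1.1}$$

The case $N=1$ goes back to Censor and Elfving [3] and is usually solved by Byrne's CQ algorithm [4]. López et al. [5] removed the operator norm from that algorithm by using a step of Polyak's type [6]. Reich, Tuyen and Ha [7] applied such a step to the outputs with the largest residual.

Okeke et al. [1, Algorithm 4.3] combined this step with two-step inertia and Halpern anchoring [8]; see also [9] for $N=1$. Their method has a relaxation parameter $\chi_n$ and an anchoring parameter $\sigma_n$. Their analysis keeps $\chi_n$ away from zero, but their experiments [1, Table 3] use

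$$\chi_n=\frac1{n+3},\qquad \sigma_n=\frac1{n+1},\qquad \vartheta=0.3,\qquad\beta=-0.2,\tag{1.2}$$

where $\vartheta,\beta$ are the inertial parameters. The pull towards the anchor and the pull towards feasibility then have the same order. We ask: *what does the algorithm compute when $\chi_n/\sigma_n\to\kappa\in(0,\infty)$?*

For nonexpansive mappings, a finite positive ratio of two vanishing parameters leads to the solution of a regularized variational inequality; see Cianciaruso et al. [10]. The link between anchoring and Tikhonov regularization is developed in [11], and [12] studies how a vanishing resolvent parameter affects the limit of a viscosity scheme. These results suggest that the algorithm should converge to a regularized point.

The self-adaptive step, however, is a subgradient projection. In general it is only quasi-nonexpansive [13,14], and for $N\ge2$ it can be discontinuous. Orabona and D'Orazio [15] showed that Polyak steps can cycle when the optimal value is underestimated. Here the optimal value is correct and the steps tend to zero, yet the prediction can fail. We are not aware of an earlier analysis of the self-adaptive step in this regime.

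The answer is governed by

$$K:=\frac{s_+}{s_-}\in[1,\infty],\qquad s_+:=\max_i\|T_i\|,\qquad s_-:=\min_i\inf_{\|v\|=1}\|T_i^*v\|.\tag{1.3}$$

Thus $K=1$ means that $T_iT_i^*=s_+^2I$ for every $i$. Under Assumption 3.1, and with ties broken by choosing one index, we prove the following.

1. The iterates cannot converge to a solution unless the projection of the anchor onto $C$ is one. For $\kappa\le1$ they asymptotically travel at most the fraction $\kappa/(1+\kappa)$ of the distance from that projection to $\Gamma$ (Theorem 3.6).
2. If $K=1$, they converge strongly to a minimax Tikhonov point (Theorem 3.7).
3. Let $N\ge2$ and $\dim H\ge3$, let the operators have rank at least two, and let the inertia satisfy (4.1), as it does in (1.2). If $K>1$, then for every $\kappa$ there is a consistent problem on which the iterates fail to converge from *every* starting point (Theorem 4.1).
4. If $N=1$ and $K<K_\kappa:=\sqrt{1+1/\kappa}+\sqrt{2+1/\kappa}$, they converge strongly to a limit that does not depend on the starting points (Theorem 3.9). For rank at least two, $K_\kappa$ cannot be increased. If also $\dim H\ge3$ and $K>1+\sqrt2$, convergence itself can fail for large $\kappa$ (Theorem 4.2).

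So a single output tolerates some ill-conditioning, whereas several outputs tolerate none. Section 2 collects the tools. Sections 3 and 4 contain the positive and the negative results. Section 5 applies them to the operators and parameters of [1].

## 2. Preliminaries

We write $P_S$ for the metric projection onto $S$ and $d(\cdot,S)$ for the distance to $S$. We use these standard facts [16]:

- $\langle x-P_Sx,\,q-P_Sx\rangle\le0$ for $q\in S$;
- $P_S$ and $I-P_S$ are firmly nonexpansive;
- $\nabla\frac12d(\cdot,S)^2=I-P_S$.

Put $r_i(x):=(I-P_{Q_i})T_ix$ and

$$U_i(x):=\frac{\|r_i(x)\|^2}{\|T_i^*r_i(x)\|^2}\,T_i^*r_i(x),\qquad U_i(x):=0\ \text{ if } r_i(x)=0.$$

**Lemma 2.1** (cf. [5,13]). *If $\Gamma\ne\emptyset$, then $U_i$ is well defined and*

$$\langle U_i(x),x-p\rangle\ge\|U_i(x)\|^2\qquad(x\in H,\ p\in\Gamma).\tag{2.1}$$

*In particular, $\|U_i(x)\|\le d(x,\Gamma)$.*

**Proof.** Firm nonexpansiveness gives $\langle T_i^*r_i(x),x-p\rangle\ge\|r_i(x)\|^2$. Hence $T_i^*r_i(x)\neq0$ when $r_i(x)\ne0$, and (2.1) follows by scaling. □

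**Lemma 2.2** (Kantorovich inequality [17]). *If $S$ is self-adjoint with spectrum in $[s_-^2,s_+^2]\subset(0,\infty)$ and $\|e\|=1$, then $\|Se\|\le\frac12(K+K^{-1})\langle Se,e\rangle$, where $K=s_+/s_-$.*

**Lemma 2.3.** *Let $A_1,A_2$ be bounded linear operators into $H$. If $A_1v_1,A_2v_2$ are linearly independent for one pair $(v_1,v_2)$, then they are so for a dense set of pairs.*

**Proof.** On any line through the given pair, the Gram determinant is a nonzero polynomial. □

The next lemma lets us change the metric on a plane by tilting it.

**Lemma 2.4.** *Let $e_1,e_2,e_3\in H$ be orthonormal and $E=\operatorname{span}\{e_1,e_2\}$. Let $t_1,t_2\in(0,1]$ with $\max\{t_1,t_2\}=1$. The vectors $t_je_j+\sqrt{1-t_j^2}\,e_3$, $j=1,2$, form an orthonormal basis of a plane $C$. In these bases, both $P_C|_E$ and $P_E|_C$ have the matrix $\operatorname{diag}(t_1,t_2)$.*

**Proof.** Compute the inner products, noting that at most one of the two vectors involves $e_3$. □

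## 3. Strong convergence results

**Assumption 3.1.**

- (A1) $\Gamma\ne\emptyset$.
- (A2) $\sigma_n\in(0,1)$, $\chi_n>0$, $\sigma_n\to0$, $\sum\sigma_n=\infty$, $\sigma_{n+1}/\sigma_n\to1$, and $\chi_n/\sigma_n\to\kappa\in(0,\infty)$.
- (A3) $|\vartheta|+|\beta|<1$.

**Algorithm 3.2.**

**Step 0.** Choose an anchor $a\in H$ and starting points $x_{-1},x_0,x_1\in H$. Set $n=1$.

**Step 1.** Compute $y_n=x_n+\vartheta(x_n-x_{n-1})+\beta(x_{n-1}-x_{n-2})$. Choose any index $i_n$ maximizing $\|r_i(y_n)\|$, and put $u_n=U_{i_n}(y_n)$.

**Step 2.** Compute

$$x_{n+1}=P_C\big[\sigma_na+(1-\sigma_n)(y_n-\chi_nu_n)\big].$$

Increase $n$ by one and return to Step 1.

**Remark 3.3.**

1. For $a=x_0$ this is Algorithm 4.3 of [1], with all the weight placed on one maximal index.
2. We use no result of [1]. Its Assumption 4.1(a) cannot be met as printed, since it requires $(3\vartheta-1-6\tau)/3<\beta\le0$ with $\vartheta>0$ and $\tau<-1$.
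3. We say that the algorithm is *started at rest at $\xi\in C$ at time $n_0$* if $x_{n_0-2}=x_{n_0-1}=x_{n_0}=\xi$ and the recursion is run for $n\ge n_0$. This only shifts the parameter sequences, so (A2) is preserved.

Put $\kappa_n:=(1-\sigma_n)\chi_n/\sigma_n$, so that $\kappa_n\to\kappa$. Then

$$x_{n+1}=P_C(y_n-\sigma_ng_n),\qquad g_n:=y_n-a+\kappa_nu_n.\tag{3.1}$$

We remove the inertia by a change of variable familiar from the heavy-ball method [18]. With $\delta:=1-\vartheta-\beta>0$, let

$$z_n:=\frac{x_n-\vartheta x_{n-1}-\beta x_{n-2}}{\delta},\qquad\text{so that}\qquad\delta(z_{n+1}-z_n)=x_{n+1}-y_n.\tag{3.2}$$

**Lemma 3.4.** *Under Assumption 3.1, $\{x_n\}$ is bounded and*

$$\|x_{n+1}-x_n\|+\|y_n-x_n\|+\|z_n-x_n\|=O(\sigma_n).$$

*Moreover, for every $q\in C$,*

$$\|z_{n+1}-q\|^2\le\|z_n-q\|^2-\frac{2\sigma_n}{\delta}\langle g_n,y_n-q\rangle+O(\sigma_n^2).\tag{3.3}$$

*For a start at rest at a fixed $\xi\in C$, these bounds are uniform over all large $n_0$.*

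**Proof.** Fix $p\in\Gamma$. Let $\Delta_n=x_n-x_{n-1}$ and $R_n=1+\max_{k\le n}\|x_k-p\|$. We have $\|y_n-p\|\le3R_n$, so Lemma 2.1 gives $\|g_n\|\le L_1R_n$ for a constant $L_1$. Since $x_n\in C$ for $n\ge2$,

$$\|\Delta_{n+1}\|\le|\vartheta|\|\Delta_n\|+|\beta|\|\Delta_{n-1}\|+L_1\sigma_nR_n.$$

Fix $\theta\in(|\vartheta|+|\beta|,1)$. For large $n$ we have $|\vartheta|\sigma_{n-1}+|\beta|\sigma_{n-2}\le\theta\sigma_n$. Induction gives $\|\Delta_{n+1}\|\le L_2\sigma_nR_n$, where $L_2\ge L_1/(1-\theta)$ is large enough to cover the initial indices. Both $y_n-x_n$ and $z_n-x_n$ are fixed linear combinations of $\Delta_n$ and $\Delta_{n-1}$, so they are $O(\sigma_nR_n)$ as well.

Define $\nu_n$ by $x_{n+1}=y_n-\sigma_n(g_n+\nu_n)$. Then $\|\nu_n\|=O(R_n)$, and $\langle\nu_n,x_{n+1}-q\rangle\ge0$ for $q\in C$. By (3.2),

$$\|z_{n+1}-q\|^2=\|z_n-q\|^2-\frac{2\sigma_n}\delta\langle g_n+\nu_n,z_n-q\rangle+O(\sigma_n^2R_n^2).$$

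In the inner product, replace $z_n$ by $y_n$ against $g_n$, and by $x_{n+1}$ against $\nu_n$. This gives (3.3) with error $O(\sigma_n^2R_n^2)$.

It remains to bound $R_n$. By (2.1),

$$2\langle g_n,y_n-p\rangle\ge2\langle y_n-a,y_n-p\rangle\ge\|y_n-p\|^2-\|a-p\|^2.$$

Hence $V_n=\|z_n-p\|^2$ satisfies

$$V_{n+1}\le\Big(1-\frac{\sigma_n}\delta\Big)V_n+\frac{\sigma_n}\delta\big(\|a-p\|^2+L_3\sigma_nR_n^2\big).$$

Choose $n_1$ such that $\sigma_n\le\delta$, $L_3\sigma_n\le1/16$ and $\|x_n-z_n\|\le R_n/4$ for $n\ge n_1$. By induction, $\sqrt{V_n}\le\sqrt{V_{n_1}}+\|a-p\|+R_n/4$. Therefore

$$R_n\le R_{n_1}+\sqrt{V_{n_1}}+\|a-p\|+R_n/2,$$

and $\{R_n\}$ is bounded. For a start at rest at a large time $n_0$, we may take $L_2=L_1/(1-\theta)$ and $n_1=n_0$. This proves the uniformity. □

**Lemma 3.5.** *Suppose that Assumption 3.1 holds. Let $q\in C$ and $\ell\ge0$. Let $\psi$ be continuous on $[0,\infty)$ and positive on $(\ell,\infty)$. If*

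$$\langle g_n,y_n-q\rangle\ge\psi(\|y_n-q\|)-o(1),$$

*then $\limsup\|x_n-q\|\le\ell$.*

**Proof.** Fix $\varepsilon>0$. By Lemma 3.4 there is $c>0$ such that, for large $n$,

$$\|z_n-q\|\ge\ell+\varepsilon\quad\Longrightarrow\quad\|z_{n+1}-q\|^2\le\|z_n-q\|^2-c\sigma_n.$$

Since $\sum\sigma_n=\infty$, we have $\|z_n-q\|<\ell+\varepsilon$ infinitely often. Since $z_{n+1}-z_n\to0$, it follows that $\|z_n-q\|\le\ell+2\varepsilon$ eventually. □

We shall also use the following consequence of $x_n\in C$ and $y_n-x_n\to0$:

$$\langle\bar g,x-q\rangle\ge0\ \text{ for all }x\in C\quad\Longrightarrow\quad\langle\bar g,y_n-q\rangle\ge-o(1).\tag{3.4}$$

**Theorem 3.6.** *Suppose that Assumption 3.1 holds, and let $D=d(P_Ca,\Gamma)$.*

*(i) $\limsup d(x_n,\Gamma)\ge D/(1+\kappa)$.*

*(ii) If $\kappa\le1$, then $\limsup\|x_n-P_Ca\|\le\kappa D/(1+\kappa)$. Consequently $\liminf d(x_n,\Gamma)\ge D/(1+\kappa)$.*

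**Proof.** Let $q=P_Ca$ and $t_n=\|y_n-q\|$. Applying (3.4) with $\bar g=q-a$ gives

$$\langle g_n,y_n-q\rangle\ge t_n^2+\kappa\langle u_n,y_n-q\rangle-o(1).\tag{3.5}$$

(i) Let $\bar D=\limsup d(x_n,\Gamma)$. Then $\|u_n\|\le\bar D+o(1)$. Lemma 3.5 with $\psi(t)=t^2-\kappa\bar Dt$ gives $\limsup\|x_n-q\|\le\kappa\bar D$. Since $D\le\|x_n-q\|+d(x_n,\Gamma)$, we obtain $D\le(1+\kappa)\bar D$.

(ii) Let $p=P_\Gamma q$ and $l_n=\|y_n-p\|\ge D-t_n$. By (2.1), $u_n$ lies in the ball with centre $(y_n-p)/2$ and radius $l_n/2$. Hence

$$-\langle u_n,y_n-q\rangle\le\tfrac12l_nt_n-\tfrac12\langle y_n-p,y_n-q\rangle=\tfrac14\big(D^2-(l_n-t_n)^2\big)\le\varphi(t_n),$$

where $\varphi(t)=t(D-t)$ for $t\le D/2$ and $\varphi(t)=D^2/4$ otherwise. For $\kappa\le1$, the function $t^2-\kappa\varphi(t)$ is positive when $t>\kappa D/(1+\kappa)$. Now apply (3.5) and Lemma 3.5. □

**Theorem 3.7.** *Suppose that Assumption 3.1 holds and $K<\infty$. Let*

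$$\bar x=\operatorname*{argmin}_{x\in C}\Big\{\|x-a\|^2+\mu\max_id(T_ix,Q_i)^2\Big\},\qquad\mu=\frac{2\kappa}{s_-^2+s_+^2}.$$

*Then*

$$\limsup\|x_n-\bar x\|\le\kappa\,\frac{K^2-1}{K^2+1}\,d(a,\Gamma).$$

*In particular, if $K=1$, then $x_n\to\bar x$ strongly.*

**Proof.** For $p=P_\Gamma a$, (2.1) gives

$$\langle g_n,y_n-p\rangle\ge\|y_n-p\|\big(\|y_n-p\|-\|a-p\|\big).$$

Lemmas 3.5 and 2.1 then give $\limsup\|u_n\|\le d(a,\Gamma)$.

Let $\Phi=\frac12\max_id(T_i\,\cdot,Q_i)^2$. Since $i_n$ is a maximal index, $G_n:=T_{i_n}^*r_{i_n}(y_n)\in\partial\Phi(y_n)$. Also $G_n=\omega_nu_n$ with $\omega_n\in[s_-^2,s_+^2]$. Therefore

$$\|\kappa u_n-\mu G_n\|\le\kappa\,\frac{K^2-1}{K^2+1}\,\|u_n\|.$$

By optimality, there is $\bar G\in\partial\Phi(\bar x)$ such that $\bar g=\bar x-a+\mu\bar G$ satisfies the hypothesis of (3.4) with $q=\bar x$. Monotonicity of $\partial\Phi$ yields

$$\langle g_n,y_n-\bar x\rangle\ge\|y_n-\bar x\|^2-\kappa\,\frac{K^2-1}{K^2+1}\,d(a,\Gamma)\,\|y_n-\bar x\|-o(1).$$

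Lemma 3.5 completes the proof. □

For $N=1$, $T_1=I$ and $C=H$, the limit is $(a+\kappa P_\Gamma a)/(1+\kappa)$. Hence the bounds of Theorem 3.6 are attained.

In the rest of this section $N=1$, and we drop the index $i$.

**Lemma 3.8.** *Let $K<\infty$ and $\tau=\frac12(K-K^{-1})$. Then $U$ is Lipschitz continuous and*

$$\langle U(x)-U(x'),x-x'\rangle\ge-\max\{0,\tau^2-1\}\,\|x-x'\|^2\qquad(x,x'\in H).$$

**Proof.** The map $r\mapsto\|r\|^2T^*r/\|T^*r\|^2$ is continuous at $0$ and has a bounded derivative elsewhere, because $s_->0$. Hence $U$ is Lipschitz.

Put $v=x-x'$, $w=Tv$ and $S=TT^*$. The functions $r(t)=r(x'+tv)$ and $\phi(t)=\langle U(x'+tv),v\rangle$ are Lipschitz, hence differentiable almost everywhere. On the zero set of $r$ we have $\phi=0$, so $\phi'=0$ almost everywhere there.

At a point of differentiability with $r\ne0$, firm nonexpansiveness and the gradient formula for $\frac12d(\cdot,Q)^2$ give

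$$\langle r',w\rangle\ge\|r'\|^2,\qquad\langle r,r'\rangle=\langle r,w\rangle.$$

Set

$$e=\frac r{\|r\|},\qquad\lambda=\frac1{\langle Se,e\rangle},\qquad\zeta=\lambda Se-e,\qquad\alpha=\langle e,w\rangle=\langle e,r'\rangle.$$

Then $\zeta\perp e$, and $\|\zeta\|\le\tau$ by Lemma 2.2. We have $\phi=\lambda\langle r,w\rangle$ and $\lambda'=-2\lambda\langle\zeta,r'\rangle/\|r\|$. Therefore

$$\phi'\ge\lambda\big(\|r'\|^2-2\alpha\langle\zeta,r'\rangle\big)=\lambda\|r'-\alpha e-\alpha\zeta\|^2+\lambda\alpha^2\big(1-\|\zeta\|^2\big).$$

Finally, $\lambda\alpha^2=\langle T^*e,v\rangle^2/\|T^*e\|^2\le\|v\|^2$. Integrating over $[0,1]$ proves the claim. □

**Theorem 3.9.** *Suppose that Assumption 3.1 holds, $N=1$ and $K<K_\kappa$. Then $\{x_n\}$ converges strongly to the unique $\bar x\in C$ such that*

$$\langle\bar x-a+\kappa U(\bar x),x-\bar x\rangle\ge0\qquad(x\in C).\tag{3.6}$$

*If $K\le1+\sqrt2$, this holds for every $\kappa$.*

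**Proof.** The inequality $K<K_\kappa$ is equivalent to $\kappa(\tau^2-1)<1$. By Lemma 3.8, $F=I+\kappa U$ is Lipschitz and $c$-strongly monotone for some $c>0$. So (3.6) has a unique solution. Since $g_n=F(y_n)-a+o(1)$, (3.4) gives

$$\langle g_n,y_n-\bar x\rangle\ge c\|y_n-\bar x\|^2-o(1).$$

Apply Lemma 3.5. The last assertion holds because $K_\kappa>1+\sqrt2$. □

**Remark 3.10.** Let $C=H$ and $a\notin\Gamma$. By (3.6), $\bar x$ minimizes $\|x-a\|^2+\mu\,d(Tx,Q)^2$ with $\mu=\kappa\|r(\bar x)\|^2/\|T^*r(\bar x)\|^2$, and

$$\|\bar x-a\|^2=\kappa\mu\,d(T\bar x,Q)^2.$$

So the algorithm selects its own Tikhonov parameter. The last identity is the stationarity equation of Regińska's L-curve criterion [19] with exponent $\kappa$.

## 4. Non-convergence results

For the next theorem we assume

$$\vartheta\ge0,\qquad\gamma:=\vartheta^2+(1+\vartheta)|\beta|<\tfrac12.\tag{4.1}$$

This implies (A3), because $(1+\vartheta)(1-\vartheta-|\beta|)=1-\gamma$. For (1.2) we have $\gamma=0.35$.

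The idea is to leave only one possible limit and to place it on a switching line that repels from both sides. This is a repelling sliding mode in the sense of Filippov [20].

**Theorem 4.1.** *Let $N\ge2$, $\dim H\ge3$ and $K>1$. Suppose that no two of the operators $T_i^*$ have the same one-dimensional range. For every $\kappa>0$ there are a plane $C$, an anchor $a\in C$ and sets $Q_i$ with the following properties.*

*(i) Two of the $Q_i$ are half-spaces, the others are whole spaces, and $0\in\Gamma$.*

*(ii) For all sequences satisfying (A2) with this $\kappa$, all $\vartheta,\beta$ satisfying (4.1), all starting points and all choices of the maximal indices $i_n$, the sequence $\{x_n\}$ does not converge, even weakly.*

**Proof.** *Step 1: the data.* Since $K>1$, the function $(i,v)\mapsto\|T_i^*v\|$ is not constant on unit vectors. Since $N\ge2$, it takes different values at two pairs with different indices, say $(1,v_1)$ and $(2,v_2)$. By Lemma 2.3 we may assume that the vectors $b_k=T_k^*v_k$ are linearly independent. Put $w_k=\|b_k\|^2$, so that $w_1\ne w_2$. Let

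$$Q_k=\{y:\langle v_k,y\rangle\le0\}\quad(k=1,2),\qquad Q_i=H_i\quad(i\ge3).$$

For $k=1,2$ we then have $\|r_k(x)\|=\langle b_k,x\rangle_+$ and $U_k(x)=\langle b_k,x\rangle_+\,b_k/w_k$.

For a two-dimensional subspace $C$, define

$$c_k=P_Cb_k,\qquad G=(\langle c_k,c_l\rangle)_{k,l=1,2},\qquad\rho=-\Big\langle c_1-c_2,\ \frac{c_1}{w_1}-\frac{c_2}{w_2}\Big\rangle.$$

We claim that $C$ can be chosen so that

$$0<w_1w_2\,\rho<\kappa\det G.\tag{4.2}$$

The vectors $b_1-b_2$ and $b_1/w_1-b_2/w_2$ are independent because $w_1\ne w_2$. In a suitable orthonormal basis $e_1,e_2$ of their span, they are positive multiples of $(\cos\alpha,\sin\alpha)$ and $(\cos\alpha,-\sin\alpha)$, with $0<\alpha<\pi/2$. Take $C$ from Lemma 2.4. Then $\rho$ is a fixed positive multiple of $t_2^2\sin^2\alpha-t_1^2\cos^2\alpha$, and $\det G$ is a fixed positive multiple of $t_1^2t_2^2$. Choosing $t_2/t_1$ slightly larger than $\cot\alpha$ gives (4.2).

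Let $\bar x\in C$ be the point with $\langle c_1,\bar x\rangle=\langle c_2,\bar x\rangle=1$, and put

$$a=\bar x+\frac\kappa2\Big(\frac{c_1}{w_1}+\frac{c_2}{w_2}\Big).\tag{4.3}$$

For $n\ge4$ we have $y_n\in C$ and $x_{n+1}=y_n-\sigma_nP_Cg_n$. Weak and strong convergence coincide in $C$. Suppose, for a contradiction, that $x_n\to x^*$.

*Step 2: $x^*=\bar x$.* Let $f=\max\{0,\langle c_1,x^*\rangle,\langle c_2,x^*\rangle\}$. If $f=0$, then $u_n\to0$. Otherwise every cluster point of $\{P_Cu_n\}$ equals $fc_k/w_k$ for some $k$ with $\langle c_k,x^*\rangle=f$.

By (3.2), the series $\sum\sigma_nP_Cg_n$ has bounded partial sums. So the $\sigma_n$-weighted averages of $P_Cg_n$ tend to zero. Hence there are $m_1,m_2\ge0$ with

$$a-x^*=\kappa(m_1c_1+m_2c_2),\qquad w_1m_1+w_2m_2=f,\qquad m_k\big(f-\langle c_k,x^*\rangle\big)=0.$$

Put $\xi_k=m_k-1/(2w_k)$. Then $x^*=\bar x-\kappa(\xi_1c_1+\xi_2c_2)$ and $f=1+w_1\xi_1+w_2\xi_2$. Thus

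$$(W\xi)_k=f-\langle c_k,x^*\rangle\ge0,\qquad\text{where }W_{kl}:=\kappa G_{kl}+w_l.$$

Consequently $\xi_k(W\xi)_k=-(W\xi)_k/(2w_k)\le0$ for $k=1,2$. The matrix $W$ has positive diagonal entries, and by (4.2),

$$\det W=\kappa^2\det G-\kappa w_1w_2\rho>0.$$

We conclude with the uniqueness argument for P-matrices [21]. We have

$$W_{11}\xi_1^2\le-W_{12}\xi_1\xi_2,\qquad W_{22}\xi_2^2\le-W_{21}\xi_1\xi_2.$$

If $\xi_1\xi_2\ne0$, multiplying these inequalities gives $\det W\le0$, which is false. So $\xi_1\xi_2=0$, and the same inequalities give $\xi=0$. Hence $x^*=\bar x$.

*Step 3: $\bar x$ cannot be the limit.* Let $h(x)=\langle c_1-c_2,x\rangle$ and $\eta_n=h(y_n)$. Then $\eta_n\to h(\bar x)=0$. For large $n$ we have $i_n\in\{1,2\}$. Put $\iota_n=1$ if $i_n=1$ and $\iota_n=-1$ if $i_n=2$. Maximality of $i_n$ gives $\iota_n\eta_n=|\eta_n|$. By (4.3),

$$P_Cg_n=\iota_n\frac\kappa2\Big(\frac{c_1}{w_1}-\frac{c_2}{w_2}\Big)+o(1).$$

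With $\omega=\kappa\rho/2>0$, it follows that

$$\epsilon_n:=h(x_{n+1}-y_n)=\sigma_n\big(\iota_n\omega+o(1)\big).$$

The numbers $h_n=h(x_n-x_{n-1})$ satisfy $h_{n+1}=\vartheta h_n+\beta h_{n-1}+\epsilon_n$. By Lemma 3.4, $h_n/\sigma_n$ is bounded. Dividing the recursion by $\sigma_n$ and taking upper limits gives

$$\limsup\frac{|h_n|}{\sigma_n}\le\frac{\omega}{1-\vartheta-|\beta|}.$$

Moreover,

$$\eta_{n+1}-\eta_n=\epsilon_n+\vartheta h_{n+1}+\beta h_n=(1+\vartheta)\epsilon_n+(\vartheta^2+\beta)h_n+\vartheta\beta h_{n-1}.$$

Therefore

$$\liminf\frac{\iota_n(\eta_{n+1}-\eta_n)}{\sigma_n}\ge\omega\Big(1+\vartheta-\frac\gamma{1-\vartheta-|\beta|}\Big)=\frac{\omega(1-2\gamma)}{1-\vartheta-|\beta|}>0.$$

Thus $|\eta_{n+1}|\ge\iota_n\eta_{n+1}>\iota_n\eta_n=|\eta_n|$ for all large $n$. This contradicts $\eta_n\to0$. □

The oscillating sequence is bounded, and its steps are $O(\sigma_n)$. So a stopping test based on $\|x_{n+1}-x_n\|$ is eventually passed, although there is no limit.

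We now show that both constants in Theorem 3.9 are sharp.

**Theorem 4.2.** *Let $N=1$, let $T$ have rank at least two, and let (A2) and (A3) hold.*

*(i) If $K>K_\kappa$, there are a consistent problem, an anchor and points $\xi_+\neq\xi_-$ with the following property. For all large $n_0$, the algorithm started at rest at $\xi_\pm$ at time $n_0$ stays at $\xi_\pm$.*

*(ii) If $K>1+\sqrt2$ and $\dim H\ge3$, there is a consistent problem with the following property. For every sufficiently large $\kappa$, there are an anchor and a point from which the algorithm, started at rest at any sufficiently large time, does not converge, even weakly.*

**Proof.** Let $k_0=K_\kappa$ in case (i) and $k_0=1+\sqrt2$ in case (ii). By Lemma 2.3 there is a two-dimensional subspace $V\subset H_1$ on which $T^*$ is injective and has condition number $k>k_0$. Put

$$Q=V^\perp,\qquad E=T^*V,\qquad A=T^*P_VT.$$

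On $E$, the operator $A$ is positive definite with condition number $k^2$. We have $U=U\circ P_E$, and

$$U(x)=\lambda(x)Ax,\qquad\lambda(x)=\frac{\langle Ax,x\rangle}{\|Ax\|^2}\qquad(x\in E\setminus\{0\}).$$

In particular, $U$ is homogeneous and Lipschitz.

Fix $x\in E\setminus\{0\}$. Let $e_1=Ax/\|Ax\|$, complete it to an orthonormal basis $e_1,e_2$ of $E$, and put $B=\lambda(x)A|_E$. Differentiation on $E$ gives

$$U'(x)=B+2e_1(e_1-Be_1)^{\mathsf T}=\begin{pmatrix}2-B_{11}&-B_{12}\\B_{12}&B_{22}\end{pmatrix}.\tag{4.4}$$

Since $\lambda(x)=\langle A^{-1}e_1,e_1\rangle$, we have $(B^{-1})_{11}=1$, that is, $\det B=B_{22}$. Hence

$$\det U'(x)=2B_{22}-\det B=B_{22}>0.$$

Now fix $\xi\in E\setminus\{0\}$ such that $A\xi$ bisects the two eigendirections of $A|_E$. From here on, $e_1,e_2,B$ refer to $x=\xi$. Then $B_{11}=\frac14(k+k^{-1})^2$, so

$$\langle U'(\xi)e_1,e_1\rangle=1-\tau_k^2,\qquad\tau_k:=\tfrac12(k-k^{-1}).\tag{4.5}$$

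As $\xi$ is not an eigenvector, we may orient $e_2$ so that $\langle\xi,e_2\rangle>0$.

(i) Here $1+\kappa(1-\tau_k^2)<0$. Put $F=I+\kappa U$ and $\xi_\pm=\xi\pm\varepsilon e_1$. By (4.5), for small $\varepsilon>0$ there is $\alpha$ with

$$\langle F(\xi_+),e_1\rangle<\alpha<\langle F(\xi_-),e_1\rangle.$$

Let $C=\operatorname{conv}\{0,\xi_+,\xi_-\}$, so that $0\in\Gamma$. Let $a=\alpha e_1+\alpha'e_2$. For large $\alpha'$,

$$\langle F(\xi_\pm)-a,\ \xi_\mp-\xi_\pm\rangle>0,\qquad\langle F(\xi_\pm)-a,\ -\xi_\pm\rangle>0.$$

These strict inequalities persist when $\kappa$ is replaced by $\kappa_n$ with $n$ large. They imply that the projection in (3.1) returns $\xi_\pm$ whenever $y_n=\xi_\pm$.

(ii) Here $\tau_k>1$. Choose $t\in(0,1)$ with $1-\tau_k^2+t^2B_{22}<0$. Take $C$ from Lemma 2.4 with $(t_1,t_2)=(1,t)$, so that $0\in\Gamma$. With $J=\operatorname{diag}(1,t)$, the restriction of $I+\kappa P_CU$ to $C$ is

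$$F(x)=x+\kappa JU(Jx).$$

Put $\bar x=J^{-1}\xi$ and $a=F(\bar x)$.

The matrix $JU'(Jx)J$ is continuous on $C\setminus\{0\}$ and homogeneous of degree zero. Its determinant is positive everywhere, and its trace is negative at $\bar x$. So for all large $\kappa$,

$$\det F'(x)>0\quad(x\ne0),\qquad\operatorname{tr}F'(\bar x)<0.$$

The map $F$ is homogeneous and satisfies $\langle F(x),x\rangle\ge\|x\|^2$. Hence the direction of $F(x)$ winds once as $x$ goes around the unit circle. It turns strictly monotonically because $\det F'>0$. Thus $F$ is injective.

For a start at rest in $C$ at time $n_0$, (3.2) and Lemma 3.4 give

$$\delta(z_{n+1}-z_n)=-\sigma_n\big(F(z_n)-a+\epsilon_n\big),\tag{4.6}$$

where $\epsilon_n\to0$, and $\sup_{n\ge n_0}\|\epsilon_n\|\to0$ as $n_0\to\infty$. Since $\sum\sigma_n=\infty$, any limit of $\{x_n\}$ solves $F(x)=a$ and therefore equals $\bar x$.

Both eigenvalues of $F'(\bar x)$ have negative real part. By Lyapunov's theorem, there are an inner product $(\cdot,\cdot)$ on $C$, with norm $|\cdot|$, and constants $c,\varepsilon>0$ such that

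$$(F(x)-a,\ x-\bar x)\le-c|x-\bar x|^2\qquad\text{for }|x-\bar x|\le2\varepsilon.$$

Start at rest at a point with $|x-\bar x|=2\varepsilon$. For large $n_0$, (4.6) shows that $|z_{n+1}-z_n|<\varepsilon$ for all $n\ge n_0$. It also shows that $|z_{n+1}-\bar x|\ge|z_n-\bar x|$ whenever $\varepsilon\le|z_n-\bar x|\le2\varepsilon$. By induction, $|z_n-\bar x|\ge\varepsilon$ for all $n\ge n_0$. So $\{x_n\}$ has no limit. □

Combining Theorems 3.7, 3.9, 4.1 and 4.2 gives the classification.

**Theorem 4.3.** *Let $\dim H\ge3$, let every $T_i$ have rank at least two, and let (4.1) hold. The following are equivalent.*

*(i) Algorithm 3.2 converges strongly for all sets with $\Gamma\ne\emptyset$, all anchors, all starting points and all parameter sequences satisfying (A2).*

*(ii) The same holds with weak convergence.*

*(iii) Either $N=1$ and $K\le1+\sqrt2$, or $N\ge2$ and $K=1$.*

*For $N\ge2$, the equivalence also holds with $\kappa$ fixed at any positive value.*

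## 5. Examples

The examples are worked out exactly. The first two use the parameters (1.2), for which $\kappa=1$, and the anchor $a=x_0$. They also use the operators of [1, Example 5.2], namely $T_i=\frac{2i}3I$ on $H=L^2([0,1])$ for $i=1,2,3$.

**Example 5.1 (convergence to a non-solution).** Take the sets of [1, Example 5.2], with exact projections. There $C=\{t^2\}^\perp$ and $Q_3$ is the unit ball, while $Q_1$ and $Q_2$ contain the ball of radius $3$ about the origin.

All residuals vanish when $\|x\|\le\frac12$. Otherwise the third is strictly the largest. So the iteration coincides with the one for the single output $(T_3,Q_3)$, which has $K=1$. Theorem 3.7 gives

$$x_n\to\bar x=\frac{P_Cx_0+\kappa P_\Gamma x_0}{1+\kappa}=\frac{P_Cx_0+P_\Gamma x_0}{2}.$$

In Case 1 of [1] we have $x_0=t+3$ and $\|P_Cx_0\|^2=217/48$. Hence

$$\|T_3\bar x\|=\sqrt{217/48}+\tfrac12\approx2.63,$$

whereas feasibility requires $\|T_3\bar x\|\le1$.

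Table 3 of [1] also lists the weights $1/N$. Read literally, they multiply the step by $3$ and give $\kappa=3$. The limit is then again infeasible.

**Example 5.2 (no limit).** Let $v_1,v_2$ be unit vectors with $\langle v_1,v_2\rangle=5/6$. Take

$$C=Q_3=H,\qquad Q_k=\{y:\langle v_k,y\rangle\le0\}\ \ (k=1,2),\qquad x_0=106v_1-37v_2.$$

The projections of the iterates onto $E=\operatorname{span}\{v_1,v_2\}$ follow the algorithm with $C=E$. In the notation of Theorem 4.1,

$$\rho=\tfrac1{12},\qquad\det G=\tfrac{11}{36}\,w_1w_2,$$

so (4.2) holds. The point $x_0$ is $88/3$ times the anchor (4.3), and the iteration is positively homogeneous. Therefore $\{x_n\}$ has no weak limit, whatever $x_{-1}$ and $x_1$ are.

**Example 5.3 (ties).** The algorithm in [1] may average over several maximal indices. The averaged step still satisfies (2.1), so Theorem 3.6 holds for all convex weights. Theorem 3.7 does not.

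Take $C=H=\mathbb R^2$, $T_1=T_2=I$, $a=(1,0)$, and the half-planes $\{(s,t):s\pm t\le0\}$ as output sets. With equal weights and starting points on the first axis, the iteration is the one-dimensional iteration for $Q=(-\infty,0]$. Its limit is $(1/(1+\kappa),0)$. With a single index, the limit is $(2/(2+\kappa),0)$.

## 6. Conclusion

When relaxation and anchoring vanish at the same rate, the anchored two-step inertial method is at best a regularization method. Under the hypotheses of Theorem 4.3, it converges for all data exactly when $K\le1+\sqrt2$ for one output set, and exactly when $K=1$ for several. Rescaling one pair $(T_i,Q_i)$ changes neither $\Gamma$ nor the step $U_i$. It changes only which output is selected, and this alone can destroy convergence.

We have not settled the boundary case $K=K_\kappa$, the smallest $\kappa$ at which a single output can oscillate, or the classification when ties are averaged.
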